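# When Does an Extended Convex Lifting Exist? A Converse Theorem with One Lifting Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended Convex Lifting (ECL), introduced by Zheng, Pai and Tang, explains benign landscapes in control by appending Lyapunov variables to an epigraph and then changing coordinates. We ask which functions have an ECL, and how many lifting variables they need. For a continuous function on an open set, bounded below and with closed epigraph, we prove that an ECL exists if and only if there is *no spurious valley*. If the function is locally weakly convex, *one scalar lifting variable* suffices to make every non-stationary point non-degenerate. For locally Lipschitz functions of $d$ variables and discrete auxiliary sets, the corresponding worst-case number lies between $d$ and $2d+2$. In particular, one scalar can replace the Lyapunov matrices in linear quadratic Gaussian (LQG) control and output feedback $\mathcal H_\infty$ control, and for LQG it cannot in general be removed. State feedback $\mathcal H_\infty$ control, where lifting had been regarded as necessary, needs none: above the optimal level, its epigraph is diffeomorphic to a convex set.

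## 1 Introduction

Policy optimization searches directly over controller parameters. The resulting problems are nonconvex, and nonsmooth for worst-case criteria, although many of them can be solved through linear matrix inequalities (LMIs) after a change of variables [2]. Zheng, Pai and Tang [1] connected these two facts with the notion of an ECL. They proved that a non-degenerate stationary point of a regular function with an ECL is globally optimal, and they constructed ECLs for the benchmark control problems.

Each of those constructions starts from a known convex reformulation. It is therefore unclear whether the existence of an ECL is an algebraic property of a problem or a property of its landscape. Converse Lyapunov theorems answer the analogous question for stability certificates. This paper gives a converse theorem for ECL.

### 1.1 Our Results and Techniques

A *valley* is a connected component of a strict sublevel set. It is *spurious* if the global infimum cannot be approached inside it. We prove three results.

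1) **Existence.** Spurious valleys are the only obstruction to an ECL that stays inside the epigraph. The smallest auxiliary set has as many points as the largest number of valleys at one level (Theorem 3.1).

2) **Non-degeneracy.** One ECL can cover all non-stationary points at once, using one lifting variable in the weakly convex case (Theorem 3.2). For regular functions with compact sublevel sets, every stationary point is globally optimal *if and only if* some ECL projects exactly onto the epigraph (Corollary 3.1).

3) **Control.** For $n$ states and $m$ inputs, the number of lifting variables drops as follows (Section 4).

| Problem | In [1] | Here | Degenerate policies here |
|---|---|---|---|
| State feedback $\mathcal H_\infty$ | $n(n+1)/2$ | $0$ | only minimizers |
| LQG | $n(2n+1)+\binom{n+m+1}{2}$ | $1$ | only stationary points |
| Output feedback $\mathcal H_\infty$ | $n(2n+1)$ | $1$ | only stationary points |

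The main idea is to read the lifting variable as time. A small ball sweeps out each sublevel set as time passes, and the part of the ball that we keep is always star-shaped. A radial change of variables then makes this family convex, jointly in position, level and time. These are existence results, and they do not give efficiently computable reformulations.

### 1.2 Related Work

**Convex liftings in control.** Precursors of ECL include [3, 4], and recent uses include [5, 6]. These works go from a lifting to landscape or algorithmic guarantees. Connectivity of dynamic policies and their sublevel sets was derived from LMIs in [7, 8], and the easy direction of Theorem 3.1 is an abstract form of that argument. Lee [9] recently proved that an open semialgebraic solution set can be turned into a strict LMI, by semialgebraic coordinate changes and slack variables with convex fibres, exactly when it is empty or contractible. That result concerns feasibility. An ECL may have nonconvex fibres, but it must preserve the cost and must reach the boundary of the epigraph to say anything about stationarity.

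**Converse results on hidden convexity.** Boumal, Criscitiello and Rebjock [10, Corollary 1.9] showed that a smooth, globally Polyak–Łojasiewicz function on $\mathbb R^d$ becomes a convex quadratic after adding one variable and changing coordinates; see also [11, 12]. This is the closest converse we know. Its conclusion is stronger than an ECL, but its hypotheses exclude the saddles of LQG and the nonsmoothness of $\mathcal H_\infty$ control. Fernando's description of Nash images of Euclidean space [13] is another instance where a connectivity condition suffices for a parameterization. We take the notion of a spurious valley from the neural network literature [14, 15].

### 1.3 Paper Outline

Section 2 gives three examples. Section 3 states and proves the converse theorems, Section 4 treats the control problems, and Section 5 concludes. Two appendices contain technical proofs.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbb B$ for the closed unit ball. Smooth means $C^\infty$. Clarke's subdifferential and directional derivative are $\partial f$ and $f^\circ(x;v)$. The latter is sublinear in $v$ and upper semicontinuous in $(x,v)$ [16]. A point is *stationary* if $0\in\partial f(x)$.

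A function is *$\lambda$-weakly convex* if adding $\frac\lambda2|\cdot|^2$ makes it convex. Locally weakly convex functions are the lower-$C^2$ functions of [17, Chapter 10]. They are locally Lipschitz and regular, so $f^\circ$ is the ordinary directional derivative. The class is closed under sums, finite maxima, multiplication by positive $C^2$ functions, precomposition with $C^2$ maps, and postcomposition with nondecreasing $C^2$ functions.

## 2 Motivating Examples

Throughout, $f:\mathcal D\to\mathbb R$ is continuous on a nonempty open set $\mathcal D\subseteq\mathbb R^d$, and $f^*:=\inf f>-\infty$. Its strict and non-strict epigraphs are $\operatorname{epi}_>(f)$ and $\operatorname{epi}_\ge(f)$. We first recall the definition from [1].

**Definition 2.1** (ECL). An ECL of $f$ consists of a set $\mathcal L\subseteq\mathbb R^d\times\mathbb R\times\mathbb R^{d_\xi}$, a convex set $\mathcal F\subseteq\mathbb R\times\mathbb R^{d_1}$, an auxiliary set $\mathcal G\subseteq\mathbb R^{d_2}$, and a $C^2$ diffeomorphism $\Phi:\mathcal L\to\mathcal F\times\mathcal G$. The first component of $\Phi(x,\gamma,\xi)$ must be $\gamma$, and the projection $\pi(x,\gamma,\xi)=(x,\gamma)$ must satisfy
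$$\operatorname{epi}_>(f)\subseteq\pi(\mathcal L)\subseteq\operatorname{cl}\operatorname{epi}_\ge(f).$$
A point $x$ is *non-degenerate* if $(x,f(x))\in\pi(\mathcal L)$.

Here $\Phi$ must extend to an injective $C^2$ map on an open set, with $C^2$ inverse. We regard a discrete $\mathcal G$ as zero-dimensional. If one wants the extension to have an open image in Euclidean space, the discrete label can be carried as one more coordinate.

Our first example shows how time can serve as a lifting variable.

**Example 2.1** (Gradient flow). Let $f$ be smooth on $\mathbb R^d$, with $\lambda$-Lipschitz gradient and $|\nabla f|^2\ge2\mu(f-f^*)$, where $\lambda,\mu>0$. The set
$$\mathcal F=\Big\{(\gamma,x,r)\ \Big|\ \gamma>f^*,\ r\ge|x|^2,\ f(x)+\tfrac\lambda2(|x|^2-r)\le\gamma\Big\}$$
is convex. Let $\varphi_t$ be the negative gradient flow, and define
$$\Phi^{-1}(\gamma,x,r)=(\varphi_t(x),\gamma,t),\qquad t=\frac1{2\mu}\log\Big(1+\frac{\lambda(r-|x|^2)}{2(\gamma-f^*)}\Big).$$
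This map is a diffeomorphism. On $\mathcal F$ we have $f(\varphi_t(x))-f^*\le e^{-2\mu t}(f(x)-f^*)\le\gamma-f^*$. The points with $r=|x|^2$ cover $\operatorname{epi}_\ge(f)\cap\{\gamma>f^*\}$. We obtain an ECL with $d_\xi=1$. $\square$

**Example 2.2** (LQG needs a lifting variable). Consider LQG control of $\dot x=-x+u+w$, $y=x+v$, with unit weights and noise intensities. The policy $\dot{\hat x}=a\hat x+by$, $u=c\hat x$ is stabilizing exactly when $a<\min\{1,-bc\}$, so the domain is connected. Let $J$ be the closed-loop $\mathcal H_2$ norm. Both Riccati equations have the solution $p=\sqrt2-1$, which gives $(J^*)^2=p+p^3=6\sqrt2-8<1/2$.

If stabilizing policies converge to a point with $b=0$, their closed-loop frequency responses converge almost everywhere to the open-loop response, whose squared norm is $1/2$. By Fatou's lemma, $\operatorname{cl}\operatorname{epi}_\ge(J)$ has no point with $b=0$ and $\gamma<2^{-1/2}$.

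Suppose there is an ECL with $d_\xi=0$. Then $\mathcal L$ lies between the connected set $\operatorname{epi}_>(J)$ and its closure, so $\mathcal L$ and $\mathcal G$ are connected. The set $\mathcal L\cap\{\gamma<2^{-1/2}\}$ is homeomorphic to the product of a convex set with $\mathcal G$, so it is connected too. But it avoids $b=0$, and it contains both signs of $b$ by the symmetry $(b,c)\mapsto(-b,-c)$ of $J$. Hence $d_\xi\ge1$ for every auxiliary set. $\square$

**Example 2.3** (Roughness needs many lifting variables). Choose open intervals $I_k\subseteq(0,1)$ of length at most $2^{-k}$, such that every open subinterval of $(0,1)$ contains infinitely many of them. On $(0,1)^d$, let
$$f(x)=\sum_{i=1}^d\psi(x_i),\qquad\psi'(t)=1+\int_t^1\sum_{k\ge1}k\,\mathbf 1_{I_k}(s)\,ds.$$
This function is $C^1$, Lipschitz and concave, and has no stationary point. Its strict sublevel sets are connected because it increases in each coordinate. Nevertheless, an ECL with countable $\mathcal G$ and no degenerate points must have $d_\xi\ge d$. The proof is in Appendix B.2. $\square$

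## 3 A Converse Theorem for ECL

### 3.1 Existence and Non-degeneracy

A *valley at level $\gamma>f^*$* is a connected component $V$ of $\{f<\gamma\}$. It is *spurious* if $\inf_Vf>f^*$. Let $\nu(f)\in\{1,2,\dots,\infty\}$ be the supremum over $\gamma$ of the number of valleys at level $\gamma$. Let $[\nu]$ be the set of positive integers not exceeding $\nu(f)$.

We call an ECL *inner* if $\pi(\mathcal L)\subseteq\operatorname{epi}_\ge(f)$. Every ECL is inner when the epigraph is closed, for instance when $\mathcal D=\mathbb R^d$.

Our basic convex set depends only on $d$ and $f^*$. Put $\Omega=(f^*,\infty)\times(0,\infty)$ and
$$\rho(\gamma,\xi)=\Big(1+\frac1{\gamma-f^*}+\frac1\xi\Big)^{-1},\qquad\mathcal F_0=\{(\gamma,\xi,u)\in\Omega\times\mathbb R^d\mid|u|\le\rho(\gamma,\xi)\}.\tag{1}$$
We have $\rho<\min\{1,\gamma-f^*\}$. With $(t_1,t_2)=(\gamma-f^*,\xi)$, the Cauchy–Schwarz inequality gives
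$$D^2\rho[v,v]=2\rho^3\Big(\sum_iv_i/t_i^2\Big)^2-2\rho^2\sum_iv_i^2/t_i^3<0\qquad(v\ne0).$$
Thus $\mathcal F_0$ is convex. It is also LMI representable, since $|u|\le\rho$ means that $|u|\le s$ and $\operatorname{diag}(1,\gamma-f^*,\xi)\succeq s\mathbf 1\mathbf 1^{\mathsf T}$ for some $s$.

**Theorem 3.1.** *The following statements are equivalent.*

1) *$f$ has an inner ECL.*
2) *$f$ has no spurious valley.*
3) *$f$ has an inner ECL with $d_\xi=1$, $\mathcal F=\mathcal F_0$, $\mathcal G=[\nu]$ and smooth $\Phi$.*

*Moreover, the auxiliary set of any inner ECL has at least $\nu(f)$ path components.*

An ECL is informative only at its non-degenerate points. For regular $f$, a suboptimal stationary point is degenerate for every ECL [1, Theorem 3.2]. The next theorem shows that all non-stationary points can be covered simultaneously.

**Theorem 3.2.** *Suppose $f$ has no spurious valley. In each case below, $f$ has an inner ECL with $\mathcal G=[\nu]$ for which every non-stationary point is non-degenerate.*

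1) *If $f$ is locally weakly convex, we can take $d_\xi=1$ and $\Phi$ smooth.*
2) *If $f$ is $C^2$, we can take $d_\xi=1$ and $\mathcal F=\mathcal F_0$.*
3) *If $f$ is locally Lipschitz, we can take $d_\xi=2d+2$ and $\Phi$ smooth.*

*Suppose also that every valley contains a global minimizer. Then, by adding a half-line to $\mathcal F$, we can arrange that every valley contains a non-degenerate minimizer. With $d+1$ further lifting variables and a larger $\mathcal G$, we can make all minimizers non-degenerate.*

By Examples 2.2 and 2.3, the value of $d_\xi$ is optimal in cases 1) and 2), and optimal up to a constant factor in case 3). We also obtain a converse to [1, Corollary 3.1].

**Corollary 3.1.** *Let $f$ be locally Lipschitz and regular, with compact sublevel sets. Every stationary point of $f$ is a global minimizer if and only if $f$ has an ECL with $\pi(\mathcal L)=\operatorname{epi}_\ge(f)$. If in addition $f$ is locally weakly convex and its minimizer is unique, this ECL can have $d_\xi=1$ and a one-point auxiliary set.*

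*Proof.* The "if" part is [1, Corollary 3.1]. Conversely, compactness implies that $f$ attains its infimum on each valley. The point where it does so is stationary, hence a global minimizer. Now apply Theorem 3.2, noting that $\nu(f)=1$ when the minimizer is unique. $\square$

**Remark 3.1** (Why inner liftings). A general ECL can pass through points outside the domain. The function $x^2$ on $\mathbb R\setminus\{1\}$ has a spurious valley, yet the closure of its epigraph is convex. So the word "inner" cannot be dropped from Theorem 3.1. $\square$

### 3.2 Convexifying Star-Shaped Families

The following tool is used both for the converse theorems and for state feedback. In this subsection $\Omega$ may be any open convex set, and $\rho$ any smooth positive function on it with $\nabla^2\rho\prec0$.

**Definition 3.1.** A relatively closed set $\Sigma\subseteq\Omega\times\mathbb R^k$ is a *star family* if its interior contains $\Omega\times\{0\}$ and the following holds. Near each relative boundary point $(p,y)$, we have $\Sigma=\{H\le0\}$ for a weakly convex $H$ with
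$$H^\circ\big((p,y);(0,-y)\big)<0.$$

Write $\Sigma_p$ for the slice over $p$. For $\kappa\ge0$, let $\Theta_\kappa(y)=e^{\kappa(|y|^2-1)}y$. This is a diffeomorphism of $\mathbb R^k$ that maps $\mathbb B$ onto itself and depends smoothly on $\kappa$.

**Proposition 3.1.** *Let $\Sigma$ be a star family.*

1) *Suppose $\Sigma\subseteq\Omega\times\mathbb B$. Let $\mathcal O$ be an open neighborhood of the closure $Z$ of $\{p\mid\Sigma_p\ne\mathbb B\}$ in $\Omega$. There is a smooth $\kappa:\Omega\to[0,\infty)$, vanishing outside $\mathcal O$, for which the following set is convex:*
$$\mathcal F=\{(p,u)\mid\Theta_{\kappa(p)}(u/\rho(p))\in\Sigma_p\}.\tag{2}$$

2) *Without any boundedness assumption, some smooth diffeomorphism $(p,y)\mapsto(p,u)$ of $\Omega\times\mathbb R^k$ onto an open set maps $\Sigma$ onto a convex set.*

The proof is in Appendix A. For large $\kappa$, the map $\Theta_\kappa^{-1}$ pushes the boundary of each slice very close to the unit sphere, where the curvature of $\{|u|\le\rho\}$ dominates the remaining nonconvexity.

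### 3.3 Proof of Theorems 3.1 and 3.2

We begin with necessity. Take an inner ECL, fix $\bar\gamma>f^*$, and let $\mathcal G'$ be a path component of $\mathcal G$. Map $(\mathcal F\cap\{\gamma<\bar\gamma\})\times\mathcal G'$ to $\mathcal D$ by $\Phi^{-1}$ followed by projection. The image is a connected subset of $\{f<\bar\gamma\}$. The infimum of $f$ on it is $f^*$, because $\mathcal F$ contains levels arbitrarily close to $f^*$. These images cover $\{f<\bar\gamma\}$, so each valley contains one of them. This proves 1)$\Rightarrow$2) and the last assertion of Theorem 3.1. The implication 3)$\Rightarrow$1) is trivial.

The remaining assertions follow from one construction in five steps:

- **Step 1** chooses curves that descend through all valleys.
- **Step 2** covers the required part of the epigraph by local pieces.
- **Step 3** sends a moving ball from the curves to each piece in turn.
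- **Step 4** convexifies the swept family.
- **Step 5** attaches the minimizers.

In case 3) of Theorem 3.2, we regard $f$ as a function of $z=(x,w)\in\mathcal D\times\mathbb R^{2d+1}$ that ignores $w$. The valleys are merely multiplied by $\mathbb R^{2d+1}$, and $w$ counts among the lifting variables. In the other cases $z=x$. Let $k$ be the dimension of $z$.

**Step 1: Threads.** A *thread* is a smooth curve $b$ on $(f^*,\infty)$ with $f(b(\gamma))<\gamma$. We claim there are threads $b_j$, $j\in[\nu]$, such that every valley at every level $\gamma$ contains some $b_j(\gamma)$.

Let $V_0$ be a valley at level $\gamma_0$, and choose $\gamma_0>\gamma_1>\cdots$ tending to $f^*$. Since no valley is spurious, there are nested valleys $V_i$ at the levels $\gamma_i$. Pick $q_i\in V_i$. On $[\gamma_{i+1},\gamma_i]$, let $b$ run from $q_{i+2}$ to $q_{i+1}$ along a smooth path in $V_{i+1}$ that is constant near its ends. Set $b=q_1$ above $\gamma_0$. This is a thread with $b(\gamma_0)\in V_0$.

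For $\gamma'<\gamma$, the points $b(\gamma')$ and $b(\gamma)$ of any thread lie in the same valley at level $\gamma$. Also, every valley contains a valley of each lower level. If $\nu(f)=\infty$, it therefore suffices to take one thread for each valley of rational level. If $\nu(f)<\infty$, choose a level with exactly $\nu(f)$ valleys and take one thread through each. These threads meet every valley at higher levels. At lower levels they lie in distinct valleys, and so again meet all of them.

**Step 2: Patches.** A *patch* $(\bar z,r,I,\phi)$ consists of a ball $\bar z+r\mathbb B$ in the domain, a compact interval $I$, and a $\lambda$-weakly convex function $\phi\ge f$ on a neighborhood of the ball, such that
$$\phi(\bar z)+\tfrac\lambda2r^2<\min I.\tag{3}$$
It *covers* $(x,\gamma)$ if $\gamma\in I$ and some $z$ over $x$ satisfies $|z-\bar z|<r/2$ and $\phi(z)\le\gamma$.

Every point of $\operatorname{epi}_>(f)$ has a neighborhood covered by one patch with constant $\phi$. For points on the graph we use the following lemma, proved in Appendix B.1.

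**Lemma 3.1.** *Let $f$ be locally Lipschitz and $0\notin\partial f(x_0)$. There are open balls $U\subseteq\mathcal D$ around $x_0$ and $W'\subseteq\mathbb R^{2d+1}$, a compact $W\subseteq W'$, a unit vector $v$, a number $\alpha>0$, and a weakly convex $\phi\ge f$ on $U\times W'$ such that*
$$\min_{w\in W}\phi(x,w)=f(x),\qquad\phi(x_0+tv,w)\le\phi(x_0,w)-\alpha t\quad\text{for small }t\ge0.$$

If $f$ is locally weakly convex, the same conclusions hold with $\phi=f$ and no variable $w$.

For each minimizer $w_0\in W$ of $\phi(x_0,\cdot)$, take
$$\bar z=(x_0+tv,w_0),\qquad r=4t,\qquad I=[f(x_0)-\alpha t/2,\ f(x_0)+\alpha t/2].$$
For small $t>0$ we have $8\lambda t^2<\alpha t/2$, so (3) holds. Finitely many of the open balls $\{|z-\bar z|<r/2\}$ cover the compact set $\{x_0\}\times\operatorname{argmin}_W\phi(x_0,\cdot)$. By compactness of $W$, they also cover the corresponding set for every $x$ near $x_0$. These patches thus cover a relative neighborhood of $(x_0,f(x_0))$ in $\operatorname{epi}_\ge(f)$.

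By Lindelöf's theorem, countably many patches $(z_i,r_i,I_i,\phi_i)$, $i\ge1$, cover the strict epigraph and the graph over the non-stationary points. Let $\lambda_i$ be their moduli. For Theorem 3.1 we cover only the strict epigraph, using constant $\phi_i$.

**Step 3: Sweeping.** Let $\Omega,\rho$ be as in (1), and write $p=(\gamma,\xi)$. For each $j\in[\nu]$ we define a ball with smooth center $c_j(p)$ and smooth radius $a_j(p)>0$. Its *resting position* has center $b_j(\gamma)$ and radius $\varepsilon_j(\gamma)\rho(p)$. Here $\varepsilon_j>0$ is smooth and small enough that this ball lies in $\{f<\gamma\}$.

Patch $i$ is visited during the time slot $\xi\in(i,i+1)$. Choose $\gamma_i'$ with
$$\phi_i(z_i)+\tfrac{\lambda_i}2r_i^2<\gamma_i'<\min I_i,$$
and choose $j=j(i)$ so that $b_j(\gamma_i')$ and $z_i$ lie in the same valley at level $\gamma_i'$. Let $\beta_i:\Omega\to[0,1]$ be smooth, compactly supported in $(\gamma_i',\infty)\times(i,i+1)$, and equal to $1$ on $I_i\times\{i+\frac12\}$.

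Consider the following motion of ball $j$, parameterized smoothly by $t\in[0,1]$:

- On $[0,\frac14]$ it rests.
- On $[\frac14,\frac12]$ its radius shrinks to a constant $r_i'\in(0,r_i)$.
- On $[\frac12,\frac34]$ its center follows the thread to $b_j(\gamma_i')$, and then a fixed path in $\{f<\gamma_i'\}$ to $z_i$.
- On $[\frac34,1]$ its radius grows to $r_i$.

By compactness, we can choose $r_i'$ so small that, for $p\in\operatorname{supp}\beta_i$, it is below the resting radius and all balls with $t\le\frac34$ lie in $\{f<\gamma\}$. We also require $\phi_i<\gamma_i'$ on $z_i+r_i'\mathbb B$. For $p\in\operatorname{supp}\beta_i$, let $(c_j(p),a_j(p))$ be the ball at stage $t=\beta_i(p)$. In all other cases the balls rest. The supports are disjoint and locally finite, so $c_j$ and $a_j$ are smooth.

Define
$$\Sigma=\Big\{(p,y)\in\Omega\times\mathbb B\ \Big|\ \phi_i\big(z_i+a_{j(i)}(p)y\big)\le\gamma\ \text{ whenever }\beta_i(p)\ge\tfrac34\Big\}.$$
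The constraint is slack where $\beta_i=\frac34$ and where $y=0$. Hence $\Sigma$ is relatively closed and its interior contains $\Omega\times\{0\}$. Locally, $\Sigma$ is defined either by $H=|y|^2-1$ or by
$$H=\max\big\{|y|^2-1,\ \phi_i(z_i+a_{j(i)}(p)y)-\gamma\big\}.$$
The first term, when active, strictly decreases in the direction $(0,-y)$. If the second is active at $z=z_i+a_{j(i)}(p)y$, weak convexity gives
$$\phi_i^\circ(z;z_i-z)\le\phi_i(z_i)-\gamma+\tfrac{\lambda_i}2r_i^2<0.$$
So $\Sigma$ is a star family.

**Step 4: Convex set and diffeomorphism.** Apply part 1) of Proposition 3.1 with $\mathcal O=\bigcup_i\{\beta_i>\frac12\}$, obtaining $\kappa$ and the convex set $\mathcal F$ in (2). Define
$$\Psi_j(\gamma,\xi,u)=\Big(c_j(p)+a_j(p)\,\Theta_{\kappa(p)}\big(u/\rho(p)\big),\ \gamma,\ j+\frac\xi{1+\xi}\Big).\tag{4}$$
These are diffeomorphisms of $\Omega\times\mathbb R^k$ onto the disjoint open sets $\mathbb R^k\times(f^*,\infty)\times(j,j+1)$. Put $\mathcal L=\bigcup_j\Psi_j(\mathcal F)$, and let $\Phi=(\Psi_j^{-1},j)$ on the $j$th open set. Then $\Phi:\mathcal L\to\mathcal F\times[\nu]$ is a smooth diffeomorphism that preserves $\gamma$.

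A point $z$ coming from $\Psi_j(\mathcal F)$ lies in ball $j$. Either that ball is contained in $\{f<\gamma\}$, or it is in the last stage of a visit, where $f(z)\le\phi_i(z)\le\gamma$. Thus $\pi(\mathcal L)\subseteq\operatorname{epi}_\ge(f)$. For $p\in I_i\times\{i+\frac12\}$, ball $j(i)$ equals $z_i+r_i\mathbb B$, so $\pi(\mathcal L)$ contains everything covered by patch $i$. This proves cases 1) and 3) of Theorem 3.2.

If all $\phi_i$ are constant, then $\Sigma=\Omega\times\mathbb B$ and $\mathcal F=\mathcal F_0$. This completes Theorem 3.1.

In case 2), all $\phi_i$ are $C^2$. Let $S(p,y)\in(0,1]$ be the radius of $\Sigma_p$ in the direction $y\neq0$. It is continuous by Lemma A.1, and $C^2$ where $S<1$ by the implicit function theorem. Choose a smooth nondecreasing $\chi$ with $\chi(s)\le s$, with equality for $s\le\frac12$, and with a constant value $r_0$ near $s=1$. Then $R=\chi\circ S$ is $C^2$.

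Choose a smooth $\ell(p)$ with $0<\ell\le R(p,\cdot)$ and $\ell=r_0$ outside $\mathcal O$. Choose a smooth nondecreasing $\eta$ that is $0$ near $0$ and $1$ on $[1,\infty)$. The radial map
$$y\mapsto\big(\ell+\eta(|y|)(R(p,y)-\ell)\big)y$$
is linear near the origin and has positive radial derivative. It is therefore a $C^2$ diffeomorphism, jointly with $p$. The image of $\mathbb B$ lies between $\Sigma_p\cap\frac12\mathbb B$ and $\Sigma_p$. Using this map in place of $\Theta_{\kappa(p)}$ in (4), with $\mathcal F=\mathcal F_0$, proves case 2).

**Step 5: Minimizers.** If every valley contains a global minimizer, the threads can be constant, $b_j\equiv z_j^*$. Since $f$ is locally Lipschitz and $\rho<\min\{1,\gamma-f^*\}$, each $\varepsilon_j$ can be constant too.

Let $\Lambda=\{(f^*,\xi,0)\mid\xi>0\}$. Near each point of $\Lambda$, all $\beta_i$ vanish, and the first component of $\Psi_j$ is $z_j^*+\varepsilon_ju$ (or $z_j^*+\varepsilon_jr_0u$ in case 2)). This formula extends $\Psi_j$ to a diffeomorphism on $\mathbb R\times(0,\infty)\times\mathbb R^k$. The set $\mathcal F\cup\Lambda=(\operatorname{cl}\mathcal F)\cap\{\xi>0\}$ is convex, and $\Psi_j(\Lambda)$ lies over $(z_j^*,f^*)$. This proves the first assertion about minimizers.

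To cover all minimizers, let $\mathcal M\subseteq\mathbb R^{d+1}$ consist of the pairs $e=(x^*,\varepsilon)$ with $\varepsilon>0$, $x^*+\varepsilon\mathbb B\subseteq\mathcal D$, and $f(x^*+\varepsilon u)\le f^*+|u|$ on $\mathbb B$. Every minimizer occurs in such a pair. Append $e$ as a lifting variable that $\Phi$ copies into the auxiliary set, and place the existing pieces at $e=0$. Add the piece
$$\Psi_0(\gamma,\xi,u,e)=\big(x^*+\varepsilon u,\ \gamma,\ \xi/(1+\xi),\ e\big),\qquad(\gamma,\xi,u)\in\mathcal F\cup\Lambda,\quad e\in\mathcal M,$$
where $x^*$ means $(x^*,0)$ in case 3). It lies over the epigraph because $|u|\le\min\{1,\gamma-f^*\}$. The result is an inner ECL with $\mathcal G=([\nu]\times\{0\})\cup(\{0\}\times\mathcal M)$, and all minimizers are non-degenerate. $\square$

## 4 Applications in Optimal and Robust Control

An $\mathcal H_\infty$ cost is the supremum of $\operatorname{Re}\zeta_1^{\mathsf H}\mathbf T(K,\mathrm i\omega)\zeta_2$ over frequencies $\omega$ and unit vectors $\zeta_1,\zeta_2$, where $\mathbf T$ is the closed-loop transfer function. Near a stabilizing policy, these functions have uniformly bounded second derivatives in $K$. Hence the cost is locally weakly convex.

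### 4.1 State Feedback Policy Optimization

Let $(A,B)$ be controllable, $Q\succ0$, $R\succ0$, and $B_w$ invertible. On the set $\mathcal K$ of stabilizing gains, consider
$$J_\infty(K)=\left\|\begin{bmatrix}Q^{1/2}\\R^{1/2}K\end{bmatrix}(sI-A-BK)^{-1}B_w\right\|_{\mathcal H_\infty}.$$
By [1, Proposition 4.2], for $J=J_\infty$ there is a convex set $\mathcal C\subseteq\mathbb R\times\mathbb R^{m\times n}\times\mathbb S^n_{++}$ with
$$\operatorname{epi}_\ge(J)=\{(YX^{-1},\gamma)\mid(\gamma,Y,X)\in\mathcal C\}.\tag{5}$$
The matrix $X$ is not determined by $(K,\gamma)$, and [1, Remark 4.3] concludes from this that lifting is necessary. We show that $X$ can nevertheless be eliminated, for any cost with this structure.

**Theorem 4.1.** *Let $J$ be locally weakly convex on an open subset of $\mathbb R^{m\times n}$, with finite infimum $J^*$ and a closed epigraph of the form (5). Then there is a smooth diffeomorphism $\Phi(K,\gamma)=(\gamma,u)$ of $\mathbb R^{m\times n}\times(J^*,\infty)$ onto an open set that maps*
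$$\mathcal L=\operatorname{epi}_\ge(J)\cap\{\gamma>J^*\}$$
*onto a convex set. In particular, $J_\infty$ has an ECL with no lifting variable and no auxiliary variable, for which every non-optimal policy is non-degenerate.*

*Proof.* We use the certificates $X$ only to produce a vector field that contracts the sublevel sets.

**Step 1: Centers.** For $\gamma\in\Omega:=(J^*,\infty)$, consider the pairs $(Y,X)$ with $(\gamma',Y,X)\in\mathcal C$ for some $\gamma'<\gamma$. They form a nonempty convex set, and each remains admissible for nearby $\gamma$. A partition of unity gives a smooth selection $(Y_c(\gamma),X_c(\gamma))$. Put $K_c=Y_cX_c^{-1}$, so that $J(K_c)<\gamma$.

Use the coordinates $y=(K-K_c)X_c^{1/2}$, and let $H(\gamma,y)=J(K)-\gamma$. Then $\mathcal L=\{H\le0\}$ is closed in $\Omega\times\mathbb R^{m\times n}$, and its interior contains $\Omega\times\{0\}$.

**Step 2: An inward field.** Suppose $J(K)=\gamma>J^*$, and choose $X$ with $(\gamma,KX,X)\in\mathcal C$. By convexity, the curve
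$$K(t)=\big((1-t)KX+tY_c\big)\big((1-t)X+tX_c\big)^{-1},\qquad t\in[0,1],$$
satisfies $J(K(t))\le\gamma-t\epsilon$ for some $\epsilon>0$. Its initial velocity is $-(K-K_c)X_cX^{-1}$. In the coordinate $y$, this is $-yM$ with $M=X_c^{1/2}X^{-1}X_c^{1/2}\succ0$. By regularity,
$$H^\circ\big((\gamma,y);(0,-yM)\big)<0.\tag{6}$$
For fixed $M$, this inequality persists at nearby points. At a fixed point, the matrices $M\succ0$ satisfying it form a convex set. A partition of unity therefore gives a smooth $M(\gamma,y)\succ0$ on all of $\Omega\times\mathbb R^{m\times n}$ that satisfies (6) on the closed set $\{H=0\}$ and equals $I$ near $\Omega\times\{0\}$.

**Step 3: Diffeomorphism.** Since $\langle y,yM\rangle>0$ for $y\ne0$, we can define
$$v(\gamma,y)=-\frac{|y|^2}{\langle y,yM\rangle}\,yM.$$
This field equals $-y$ near $y=0$, so it is smooth. It satisfies $\langle y,v\rangle=-|y|^2$. Hence its flow $\varphi_t$, at fixed $\gamma$, is complete and $|\varphi_t(y)|=e^{-t}|y|$.

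We straighten the flow by the standard conjugacy $h_\gamma(y)=\lim_{t\to\infty}e^t\varphi_t(y)$. The limit is reached in finite time, locally uniformly in $(\gamma,y)$. The same holds for its inverse $\lim_{t\to\infty}\varphi_{-t}(e^{-t}y)$. So $(\gamma,y)\mapsto(\gamma,h_\gamma(y))$ is a smooth diffeomorphism.

Since $h_\gamma\circ\varphi_t=e^{-t}h_\gamma$, this map carries $v$ to the radial field $-y$. By (6), it carries $\mathcal L$ to a star family. Part 2) of Proposition 3.1, with $\rho=\sqrt{\gamma-J^*}$, now gives $\Phi$.

Finally, $J_\infty$ has a closed epigraph. If $K$ tends to a point of $\partial\mathcal K$, then $(\mathrm i\omega I-A-BK)^{-1}$ diverges at some $\omega$. Since $Q$ and $B_w$ are invertible, $J_\infty(K)\to\infty$. $\square$

**Remark 4.1** (The optimal level). This ECL still certifies that every stationary point is globally optimal. If the infimum is not attained, it covers the whole epigraph. If the infimum is attained, we do not know whether the minimizers can always be included without lifting. $\square$

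### 4.2 Output Feedback Policy Optimization

Consider the full-order LQG and $\mathcal H_\infty$ costs of [1, Section 4.3], under the standing assumptions made there. The policies are strictly proper for LQG and proper for $\mathcal H_\infty$ control.

**Corollary 4.1.** *Each of these costs has an inner ECL with one lifting variable and at most two auxiliary points, for which every non-stationary policy is non-degenerate. For LQG, the convex set can be the fixed set $\mathcal F_0$, and the lifting variable cannot in general be removed.*

*Proof.* Make all the inequalities in the liftings of [1] strict. By [1, Appendices D.3 and D.4], this gives ECLs with $\mathcal G=\mathrm{GL}_n$ whose projections are the strict epigraphs. They are inner, and $\mathrm{GL}_n$ has two path components. Theorem 3.1 shows that there are no spurious valleys and that $\nu\le2$. The LQG cost is smooth and the $\mathcal H_\infty$ cost is locally weakly convex, so Theorem 3.2 applies. The last claim is Example 2.2. $\square$

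Theorem 3.1 also rules liftings out. The reduced-order LQG instance in [18, Example 3.2] has a cost that diverges at the boundary of its domain, and a component of that domain with a suboptimal minimum. It therefore has no ECL with any number of lifting variables.

## 5 Conclusion

We have characterized the functions with an inner ECL as those without spurious valleys, and shown that only stationary points need be degenerate. The number of lifting variables is governed by local regularity: one suffices for weakly convex costs, while $C^1$ costs can require a number proportional to the dimension.

Consequently, the bare existence of an ECL, even with an LMI representable convex set, carries only qualitative information. Complexity guarantees must use more, such as bounds on the distortion of $\Phi$. It remains open which functions have an ECL with a rational $\Phi$ of moderate degree, as the classical control problems do.

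# Appendix

## A Proofs for Star Families

### A.1 The Radial Function

For a star family $\Sigma$ and $y\ne0$, let $S(p,y)=\sup\{s>0\mid sy/|y|\in\Sigma_p\}\in(0,\infty]$.

**Lemma A.1.** *For $y\ne0$, we have $y\in\Sigma_p$ if and only if $|y|\le S(p,y)$. For every $s>0$, the function $-\min\{S,s\}$ is locally weakly convex.*

*Proof.* Write $w=(p,y)$. Near a boundary point, put $\hat H(w,s)=H(p,sy/|y|)$. This function is weakly convex. By upper semicontinuity of $H^\circ$, it increases in $s$ with slope at least some $\alpha>0$. So at each boundary point a ray passes from the interior of $\Sigma$ to its complement. A ray therefore has at most one boundary point, which proves the first claim.

Near a point where it is finite, $S(w)$ is the unique root of $\hat H(w,\cdot)$, and the slope bound makes it Lipschitz. Let $(w_t,s_t)$ be the segment joining $(w_0,S(w_0))$ to $(w_1,S(w_1))$. Weak convexity gives $\hat H(w_t,s_t)\le Ct(1-t)|w_0-w_1|^2$. Hence
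$$S(w_t)\ge s_t-(C/\alpha)\,t(1-t)|w_0-w_1|^2,$$
so $-S$ is weakly convex there. If $S(w)=\infty$, the whole ray lies in the interior of $\Sigma$, and $\min\{S,s\}=s$ near $w$. $\square$

### A.2 Proof of Proposition 3.1

**Part I: Bounded slices.** We prove part 1) for any set $\Sigma=\{|y|\le R(p,y)\}$, with $y=0$ included, where $R\in(0,1]$ depends only on $(p,y/|y|)$ and $-R$ is locally weakly convex. By Lemma A.1, this covers the stated case. We also show that the boundary of $\mathcal F$ in $\Omega\times\mathbb R^k$ contains no segment.

Define
$$g(p,u)=\frac{|u|^2}{\rho(p)}-\rho(p),\qquad h(p,u)=\rho(p)\log\frac{|u|}{\rho(p)R(p,u)}\quad(u\ne0).$$
The function $h$ is locally weakly convex. The second derivative of $g$ in a direction $(\dot p,\dot u)\neq0$ is
$$\frac2\rho\Big|\dot u-\frac{D\rho[\dot p]}\rho u\Big|^2-\Big(1+\frac{|u|^2}{\rho^2}\Big)D^2\rho[\dot p,\dot p]>0.$$
Taking logarithms in (2) shows that, where $\kappa>0$ and $u\ne0$,
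$$(p,u)\in\mathcal F\iff g+h/\kappa\le0.\tag{7}$$

Since $|\Theta_\kappa(y)|\le|y|$ on $\mathbb B$, the boundary of $\mathcal F$ lies in the shell $\mathcal W=\{\rho R\le|u|\le\rho\}$ for every choice of $\kappa$. This shell avoids $u=0$ and is compact over compact subsets of $\Omega$. So there is a continuous $\lambda:\Omega\to(0,\infty)$ with the following property. Near each $(p,u)\in\mathcal W$, we have $\nabla^2g\succeq I/\lambda(p)$ and $|h|\le\lambda(p)$, and $h$ is $\lambda(p)$-Lipschitz and $\lambda(p)$-weakly convex.

Choose a smooth $\delta>0$ on $\Omega$ with
$$\delta+2|\nabla\delta|+\|\nabla^2\delta\|<\lambda^{-2}.\tag{8}$$
To construct it, take a locally finite partition of unity with compact supports. Scale its $i$th member so that it contributes less than $2^{-i}\lambda^{-2}$ to the left side, and sum over $i\ge1$.

Apply the product rule to $\delta$ times a mollification of $h$, and pass to the limit. By (8), near each point of $\mathcal W$ the function $\delta h$ is weakly convex with modulus less than $1/\lambda(p)$. Thus $g+\delta h$ is strongly convex there.

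Set $\kappa=\eta/\delta$, where $\eta:\Omega\to[0,1]$ is smooth, equals $1$ near $Z$, and vanishes outside $\mathcal O$. Near a boundary point over $Z$, (7) gives $\mathcal F=\{g+\delta h\le0\}$. Near any other boundary point, $\mathcal F=\{g\le0\}$. So $\mathcal F$ is locally convex, and its boundary contains no segment.

For $p_0,p_1\in\Omega$, the set $\mathcal F\cap([p_0,p_1]\times\mathbb R^k)$ is compact and locally convex. It is connected because its slices are star-shaped about $0$. By the Tietze–Nakajima theorem [19], a closed, connected, locally convex subset of Euclidean space is convex. Hence $\mathcal F$ is convex.

**Part II: Unbounded slices.** Cover $\Omega\times(\mathbb R^k\setminus\{0\})$ by the interiors of closed balls $N_1,N_2,\dots$ contained in it. By Lemma A.1, $-\min\{S,i+1\}$ is $\lambda_{ji}$-weakly convex on $N_j$ for some $\lambda_{ji}\ge0$. The same modulus works for $-\min\{S,s\}$ whenever $s\le i+1$.

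Let $\mu_i$ be a smooth probability density supported in $(i,i+1)$, and set
$$\mu=c\sum_{i\ge1}\frac{2^{-i}\mu_i}{1+\max_{j\le i}\lambda_{ji}},\qquad\chi(t)=\int_1^\infty\min\{t,s\}\,\mu(s)\,ds,$$
where $c$ is chosen so that $\chi(\infty)=1$. Then $\chi$ is smooth, linear near $0$, and has positive derivative. Therefore $y\mapsto\chi(|y|)y/|y|$ is a diffeomorphism of $\mathbb R^k$ onto the open unit ball.

This map takes $\Sigma$ to $\{|y|\le R\}\setminus\{|y|=1\}$, where $R=\chi\circ S$. By the choice of weights, $-R$ is weakly convex on each $N_j$, so Part I applies with $\mathcal O=\Omega$. The final image of $\Sigma$ is $\mathcal F$ with some boundary points removed. Since that boundary contains no segment, the open segment between two distinct points of $\mathcal F$ lies in its interior. The image is therefore convex. $\square$

## B Proofs for Lipschitz Functions

### B.1 Proof of Lemma 3.1

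We combine a one-sided version of Assouad's snowflake embedding [20] with sup-convolutions, as in [21].

Let $\beta=2^{2d+1}$. Expand $x\in[0,1)^d$ in base $\beta^2$ as $x=\sum_{i\ge1}\beta^{-2i}x_i$. There are $\beta^{2d}=(\beta/2)^{2d+1}$ possible digit vectors, so there is a bijection $\iota$ from them to $\{0,\dots,\beta/2-1\}^{2d+1}$. Put $\sigma(x)=\sum_i\beta^{-i}\iota(x_i)$. If $x$ and $q$ first differ in digit $i$, then
$$|\sigma(x)-\sigma(q)|\ge\beta^{-i}\Big(1-\frac{\beta/2-1}{\beta-1}\Big)\ge\frac{\beta^{-i}}2,\qquad|x-q|\le\sqrt d\,\beta^{2-2i}.$$
After translation and scaling, any ball $U$ and any $L>0$ thus admit a bounded map $\sigma:U\to\mathbb R^{2d+1}$ with
$$|\sigma(x)-\sigma(q)|^2\ge2L|x-q|.\tag{9}$$
We do not need $\sigma$ to be continuous.

Choose $\epsilon>0$ with $0\notin\partial f(x_0)+\epsilon\mathbb B$. Let $\ell$ be the support function of this compact convex set, and let $L$ be a Lipschitz constant of $\ell$. There is a unit vector $v$ with $\ell(v)=-\alpha<0$. On a small ball $U$ around $x_0$, upper semicontinuity of $\partial f$ and the mean value theorem [16] give
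$$f(x)\le f(q)+\ell(x-q)\le f(x)+2L|x-q|.\tag{10}$$

Let $W=\operatorname{cl}\sigma(U)$, let $W'$ be an open ball containing $W$, and define
$$\phi(x,w)=\sup_{q\in U}\big\{f(q)+\ell(x-q)-|w-\sigma(q)|^2\big\}+\sup_{w'\in W'}\big\{\operatorname{dist}(w',W)^2-|w-w'|^2\big\}.$$
The function $\phi+2|w|^2$ is finite and convex. On $U\times W'$, the first supremum is at least $f(x)-\operatorname{dist}(w,W)^2$ and the second is at least $\operatorname{dist}(w,W)^2$. Hence $\phi\ge f$.

At $w=\sigma(x)$, the first supremum is at most $f(x)$ by (9) and (10), and the second is at most $0$. So $\min_W\phi(x,\cdot)=f(x)$. The descent property follows from $\ell(x_0+tv-q)\le\ell(x_0-q)-\alpha t$. $\square$

### B.2 Details of Example 2.3

Take an ECL with countable $\mathcal G$ and no degenerate points. For each $x$, choose a lift $a(x)=(x,f(x),\xi(x))\in\mathcal L$. We can cover $\mathcal L$ by countably many bounded pieces with three properties: the auxiliary coordinate is constant, $\Phi$ is Lipschitz, and the image lies in a ball where an extension of $\Phi^{-1}$ has bounded second derivatives. By Baire's theorem, for one piece the set $E$ of points whose lifts belong to it is dense in some open box.

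For $x,x'\in E$, the midpoint of $\Phi(a(x))$ and $\Phi(a(x'))$ lies in $\mathcal F\times\mathcal G$. Its preimage has level $(f(x)+f(x'))/2$. By Taylor's theorem, it lies within $O(|a(x)-a(x')|^2)$ of $(a(x)+a(x'))/2$. This preimage projects into $\operatorname{cl}\operatorname{epi}_\ge(f)$ and $f$ is Lipschitz, so
$$f\Big(\frac{x+x'}2\Big)-\frac{f(x)+f(x')}2\le C\big(|x-x'|^2+|\xi(x)-\xi(x')|^2\big)$$
for a constant $C>0$ depending only on the piece.

The open box contains a product $I_{k_1}\times\dots\times I_{k_d}$ with all $k_i\ge16C$. On this product $f$ is $16C$-strongly concave, so the left side is at least $2C|x-x'|^2$. Thus $|\xi(x)-\xi(x')|\ge|x-x'|$ on a dense subset of a $d$-dimensional box.

For all small $\delta$, a fixed bounded subset of $\mathbb R^{d_\xi}$ therefore contains a $\delta$-separated set of size at least $c\,\delta^{-d}$, with $c>0$ independent of $\delta$. Such sets have size $O(\delta^{-d_\xi})$, so $d_\xi\ge d$. $\square$
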